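# Trading Factors for Smoothness in Nonlinear Factor Models: Theory and Implications for Autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract**

The factors of a nonlinear factor model can be recoded into fewer or more variables, and recoding changes the smoothness of the loading functions. This paper finds the exact terms of that trade. For all $K,n,\beta,\gamma$, we determine whether $K$ factors with $\beta$-smooth loadings can always be rewritten as $n$ factors with $\gamma$-smooth loadings. For integer $\beta\ge2$ and $\gamma>\beta$, the condition is $n>K(\gamma-\beta+2)$, so no smoothness is gained until the number of factors is more than doubled. For $\beta>1$, the original representation is the only one with the best ratio of smoothness to dimension, which identifies the number of factors. An information criterion with $\gamma$-smooth decoders selects the smallest $n$ that our formula allows. Deep autoencoders escape the formula: a single bottleneck neuron attains the $K$-factor convergence rate.

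**Key words:** Number of Factors, Identification, Autoencoders, Kolmogorov–Arnold Representation, Morse–Sard Theorem, Whitney Extension

## 1 Introduction

A nonlinear factor model describes a large panel as a collection of unknown functions of a few latent variables, observed with noise (Yalcin and Amemiya, 2001). Autoencoders (AEs) are natural estimators for it, with the encoder producing the factors and the decoder the loading functions. Shen and Xiu (2024) show that, with $K$ factors and $\beta$-smooth loadings, a deep AE with at least $K$ bottleneck neurons recovers the common component at the rate $T^{-2\beta/(2\beta+K)}+N^{-1}$, up to logarithms and an encoder approximation term.

They also observe that the same panel admits different pairs $(K,\beta)$. Interleaving digits turns any model into a one-factor model, whose loadings they expect to be rougher. In the other direction, they give an example in which one extra factor makes the loadings infinitely smooth. They suggest that the number of factors may have to be defined together with smoothness.

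This leads us to ask for the rate of exchange between the two. How many factors does it take to make an arbitrary cross-section of $\beta$-smooth loadings $\gamma$-smooth? Does any representation stand out among the others? Does the answer constrain an AE?

The paper makes three contributions. The first, and the main one, is a necessary and sufficient condition for the trade. It covers all real $\beta,\gamma>0$ and all boundary cases, and it places no regularity requirement on the recoding. Metric entropy shows that $\gamma/n\le\beta/K$ is necessary, and one might expect this to be the answer. For $\beta>1$ it is far from sufficient. When $\beta\ge2$ is an integer, the first $K$ additional factors buy nothing, and each further $K$ factors buy one derivative, whereas entropy would allow $\beta$.

The second contribution concerns identification. When $\beta>1$ and the loadings are sufficiently diverse, $(K,\beta)$ is the unique representation that maximizes $\gamma/n$. We also find the limit of a criterion in the style of Bai and Ng (2002) when decoders are required to be $\gamma$-smooth. The limit is $K$ for $1\le\gamma\le\beta$. Overstating an integer smoothness $\beta\ge2$ by one derivative moves it to $3K+1$.

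The third contribution shows that depth removes these restrictions. The requirement of at least $K$ bottleneck neurons in Theorem 1 of Shen and Xiu (2024) can be dropped. One neuron gives the same rate, although a one-factor representation has smoothness at most $1/K$. Applied to such networks, the information criterion selects one factor whatever $K$ is.

The closest earlier results concern fewer factors and smoothness at most one. For $\beta\le1$, Schmidt-Hieber (2021) transfers Hölder smoothness to the outer function of a one-term Kolmogorov–Arnold representation, and notes that the correspondence breaks down for higher smoothness. Janson and Olhede (2021) prove that $\beta/K$ is the best exponent when a graphon on $[0,1]^K$ is rewritten on $[0,1]$, again for $\beta\le1$. Badger and Palmer (2026) and Shchepin (2026) construct surjections between cubes with the sharp Hölder exponent, and the case $\gamma\le\beta$ of our theorem follows quickly from their work. The new case is $\gamma>\beta$. There, the only general restriction we know of is the entropy bound, which goes back to Vitushkin (1954) and Kolmogorov and Tikhomirov (1959). Laczkovich and Preiss (1985) study the related problem of smoothing a single function of one variable by a change of parameter. Metric notions of latent dimension are developed by Rubin-Delanchy (2020) and Issartel (2021), and topological limits on AEs by Kvalheim and Sontag (2023).

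Our proofs draw on the theory of critical values. Smooth maps that are flat on a Cantor set and yet have a large image originate with Whitney (1935) and Kaufman (1979). The lower bound uses the decomposition of Morse (1939), extended to Hölder classes by Norton (1986), the slicing argument behind Sard's theorem (Federer, 1969, §3.4), and the endpoint argument of Bates (1993) and Moreira (2001). Sard-type theorems alone give no useful bound here, because a recoding may keep the old factors among the new ones, and then there are no critical points. The additional step shows that, in this situation, the retained factors must be flat functions of the remaining ones.

Section 2 sets out the model and estimators, Section 3 states and discusses the results, and Section 4 concludes. All proofs are in the appendix.

**Notation:** We write $a\wedge b=\min(a,b)$ and $\|\cdot\|$ for the Euclidean norm of a vector or array. Following Shen and Xiu (2024), $\lfloor s\rfloor$ is the largest integer *strictly* below $s$. The space $\mathcal C^s(\mathbb R^n)$ consists of functions with bounded derivatives up to order $\lfloor s\rfloor$, those of top order being Hölder with exponent $s-\lfloor s\rfloor\in(0,1]$. Its norm is $\|\cdot\|_s$, and vector-valued maps are treated componentwise. The ball $\mathcal H^s_n(R)$ consists of the restrictions to $[0,1]^n$ of functions with $\|f\|_s\le R$. It is compact in the uniform norm. We write $\mu_t$ for $t$-dimensional Hausdorff measure, with $\mu_0$ the counting measure. "Positive measure" refers to Lebesgue measure. The constant $C$ may change from line to line, and $\lesssim$ hides such a constant.

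## 2 Model Setup

### 2.1 Factor Models and Their Recodings

We observe
$$X_{it}=X^\star_{it}+U_{it}=\varphi_i^\star(F_t^\star)+U_{it},\qquad i\le N,\ t\le T .$$
Limits are taken as $\min(N,T)\to\infty$.

**Assumption 1 (Smoothness and Noise).** *For some $B\ge1$, $F_t^\star\in[0,1]^K$ and $\varphi_i^\star\in\mathcal H_K^\beta(B)$. Given the factors and loadings, $\mathbb E\exp\langle M,U\rangle\le\exp(\sigma_u^2\|M\|^2/2)$ for every $M\in\mathbb R^{N\times T}$.*

The noise condition holds for $\operatorname{vec}(U)=\Sigma^{1/2}\operatorname{vec}(Z)$ when $\Sigma$ has bounded spectral norm and $Z$ has independent, centered, uniformly sub-Gaussian entries.

A recoding replaces $F_t^\star$ by $\psi(F_t^\star)$ and $\varphi_i^\star$ by a function $g_i$ with $g_i\circ\psi=\varphi_i^\star$. The same $\psi$ must serve the whole cross-section.

**Definition 1 (Admissible Pair).** *Fix $(K,\beta)$. A pair $(n,\gamma)$, with $n$ a positive integer and $\gamma>0$, is admissible if there are a map $\psi:[0,1]^K\to[0,1]^n$ and a constant $C_0$ such that every $\varphi\in\mathcal C^\beta(\mathbb R^K)$ can be written as*
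$$\varphi=g\circ\psi\ \text{ on }[0,1]^K,\qquad g\in\mathcal C^\gamma(\mathbb R^n),\quad\|g\|_\gamma\le C_0\|\varphi\|_\beta .$$

The map $\psi$ is arbitrary. It need not be continuous or even measurable.

Special cross-sections can do better than Definition 1 allows. In the example of Shen and Xiu (2024), all loadings share one rough component, which can be declared a factor. The next assumption describes cross-sections without such structure. It is used only in Theorem 2.

**Assumption 2 (Richness).** *Almost surely, the empirical distribution of $F_1^\star,\dots,F_T^\star$ converges weakly to a law with support $[0,1]^K$, and that of $\varphi_1^\star,\dots,\varphi_N^\star$ converges weakly to a law on $\mathcal H^\beta_K(B)$ whose support contains $\mathcal H_K^\beta(B_0)$ for some $B_0>0$.*

For example, the factors may be stationary and ergodic with a positive density, and the loadings i.i.d. from any law with full support on $\mathcal H_K^\beta(B)$.

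### 2.2 Two Classes of Autoencoders

For an $N\times T$ matrix $M$, let
$$V(M)=\frac{\|X-M\|^2}{NT},\qquad \ell(M)=\frac{\|M-X^\star\|^2}{NT},\qquad V_0=V(X^\star).$$

The first class has free codes and smooth decoders. For given $\gamma$ and $R$, its fitted matrices form the set
$$\mathcal M_n=\big\{(g_i(z_t))_{i,t}:\ g_i\in\mathcal H_n^\gamma(R),\ z_t\in[0,1]^n\big\}.$$
Let $V_{\rm H}(n)$ be the minimum of $V$ over $\mathcal M_n$.

The second class consists of the disjoint output AEs of Shen and Xiu (2024). Let $\sigma(x)=\max(x,0)$ and $\sigma_v(x)=\sigma(x-v)$, componentwise. Let $\mathcal F_p^q(d,w,S)$ be the set of networks from $\mathbb R^p$ to $\mathbb R^q$ that alternate linear maps with shifted activations $\sigma_v$, with at most $d$ hidden layers, width at most $w$, and at most $S$ nonzero parameters. Parameters are bounded by $T^{5\beta+5}$ and outputs by $B$. An AE with $n$ bottleneck neurons fits
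$$M_{it}=f_i(\rho(X_t)),\qquad\rho\in\mathcal F_N^n(d_1,w_1,\infty),\quad f_i\in\mathcal F_n^1(d_2,w_2,S).$$
Taking $S$ to be the full parameter count gives their decoders. Let $\widehat X^{(n)}$ minimize $V$ over this class, with minimum $V_{\rm AE}(n)$.

Given a fixed bound $\bar n$ and a penalty $p_{NT}>0$, the selected numbers of factors are
$$\widehat K_{\rm H}=\arg\min_{1\le n\le\bar n}\{V_{\rm H}(n)+np_{NT}\},\qquad\widehat K_{\rm AE}=\arg\min_{1\le n\le\bar n}\{V_{\rm AE}(n)+np_{NT}\}.$$

## 3 Main Theoretical Results

### 3.1 The Exchange between Factors and Smoothness

**Theorem 1.** *Let $\beta,\gamma>0$ and $j=\lfloor\beta\rfloor$.*

*(a) If $\gamma\le\beta$, then $(n,\gamma)$ is admissible if and only if $n\ge K(\gamma\wedge1)/(\beta\wedge1)$.*

*(b) If $\gamma>\beta$, then $(n,\gamma)$ is admissible if and only if $n>K\,c(\beta,\gamma)$, where*
$$c(\beta,\gamma)=\begin{cases}\gamma/\beta,&\beta\le1,\\[2pt]\gamma,&1<\beta\le2,\\[2pt]1+\min\Big\{\gamma-j+1,\ \dfrac{\gamma-j}{\beta-j}\Big\},&\beta>2.\end{cases}$$
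*In particular, $c(\beta,\gamma)=\gamma-\beta+2$ for every integer $\beta\ge2$.*

Table 1 illustrates the result for five factors with $\beta=3$.

| Number of factors $n$ | 1 | 4 | 5 | 6 | 10 | 11 | 15 | 20 |
|---|---|---|---|---|---|---|---|---|
| Admissible $\gamma$ | $\le0.2$ | $\le0.8$ | $\le3$ | $\le3$ | $\le3$ | $<3.2$ | $<4$ | $<5$ |
| Entropy bound $n\beta/K$ | 0.6 | 2.4 | 3 | 3.6 | 6 | 6.6 | 9 | 12 |

Table 1: Attainable Smoothness when $K=5$ and $\beta=3$

Two recodings lie behind part (b). The first discards the original factors and spreads their digits over a Cantor set in a larger space. Along that set every loading changes so slowly that it extends to a smooth function with vanishing derivatives. This costs $\gamma/(\beta\wedge1)$ new factors per old one, and it makes no use of smoothness beyond one.

The second recoding keeps the original factors and appends a Cantor code. The original factors carry the Taylor expansion of each loading up to some degree $q<\beta$, and the code only has to flatten the $q$th derivatives. The two terms in the minimum correspond to $q=j-1$ and $q=j$. The code must still determine all $K$ factors by itself, which explains why no gain is possible with $2K$ factors when $\beta\ge2$.

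The harder half of the theorem is that no other recoding does better, and that equality in (b) is never attained.

### 3.2 Recovery of the Number of Factors

The nonparametric rate $T^{-2\gamma/(2\gamma+n)}$ attached to a representation depends only on $\gamma/n$. This ratio singles out the true model.

**Corollary 1.** *Every admissible pair satisfies $\gamma/n\le\beta/K$. If $\beta>1$, equality holds only for $(n,\gamma)=(K,\beta)$. If $\beta\le1$, it holds exactly for the pairs $(n,n\beta/K)$ with $n\le K$.*

In every case, $K$ is the largest dimension at which the best ratio is attained. The next theorem makes this a property of a given panel: for a rich panel, an inadmissible pair cannot represent the common component even approximately. Let $K^\dagger(\gamma)$ be the smallest $n$ for which $(n,\gamma)$ is admissible.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and fix $\gamma>0$. There is $R_0=R_0(K,\beta,\gamma,B)$ such that the following hold.*

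*(i) If $n\ge K^\dagger(\gamma)$ and $R\ge R_0$, then $X^\star\in\mathcal M_n$ for all $N,T$.*

*(ii) If $n<K^\dagger(\gamma)$, then for every fixed $R$, almost surely $\liminf_{N,T}\min_{M\in\mathcal M_n}\ell(M)>0$.*

*(iii) Fix $R\ge R_0$ and $\bar n\ge K^\dagger(\gamma)$. If $p_{NT}\to0$ and $T^{-\gamma/(\gamma+\bar n)}+N^{-1}\log N=o(p_{NT})$, then*
$$\mathbb P\big(\widehat K_{\rm H}=K^\dagger(\gamma)\big)\to1 .$$

Since $K^\dagger(\gamma)=K$ for $1\le\gamma\le\beta$, a Lipschitz bound on the decoders recovers $K$ without knowledge of $\beta\ge1$. Assuming too much smoothness has a large effect. In the setting of Table 1, a researcher who imposes $\gamma=3.01$ finds eleven factors in the limit, and one who imposes $\gamma=4$ finds sixteen. These statements are asymptotic and hold for fixed $R$. The proof gives no explicit size for the gap in (ii).

### 3.3 Deep Autoencoders with One Neuron

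For $K\ge2$ and $\beta\ge1$, the best one-factor representation has smoothness $1/K$. This suggests that a one-neuron AE should converge only at the rate $T^{-2/(2+K)}$. In fact it does as well as a $K$-neuron AE.

For an integer $m$, define the approximation errors of a slightly smaller architecture with $K$ bottleneck neurons:
$$e_{\rm dec}=\max_{i\le N}\ \inf_{f\in\mathcal F_K^1(d_2-m,\,w_2,\,S-m)}\ \sup_{[0,1]^K}|f-\varphi_i^\star|^2,\qquad e_{\rm enc}=\inf_{\rho\in\mathcal F_N^K(d_1-m,\,w_1,\,\infty)}\frac1T\sum_{t=1}^T\|\rho(X_t)-F_t^\star\|^2 .$$

**Theorem 3.** *Suppose Assumption 1 holds with $\beta\ge1$. There is $C_1=C_1(K)$ with the following property. Let $m=\lceil C_1\log T\rceil$, and suppose $d_1,d_2,S>m$, $w_1,w_2\ge C_1$, $d_2\lesssim\log T$, and $w_2\lesssim T$. Put $r_{NT}=(S/T+1/N)\log^2T$. Then for every fixed $n\ge1$, including $n=1$,*
$$\ell\big(\widehat X^{(n)}\big)+|V_{\rm AE}(n)-V_0|\le C(e_{\rm dec}+e_{\rm enc})+O_P(r_{NT}).$$
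*Consequently, if $e_{\rm dec}+e_{\rm enc}+r_{NT}=o_P(p_{NT})$, then $\mathbb P(\widehat K_{\rm AE}=1)\to1$.*

Any approximation bound for $K$-input networks therefore applies to the one-neuron AE. For instance, Theorem 5 of Schmidt-Hieber (2020) approximates every function in $\mathcal H_K^\beta(B)$ uniformly within $O(T^{-\beta/(2\beta+K)})$. The network has parameters bounded by one, depth $O(\log T)$, width $O(T^{K/(2\beta+K)})$, and $O(T^{K/(2\beta+K)}\log T)$ nonzero parameters, and its output can be clipped to $[-B,B]$ at no cost in these orders. Choosing $d_2,w_2,S$ of these orders, with large enough constants, gives
$$\ell\big(\widehat X^{(1)}\big)\le Ce_{\rm enc}+O_P\Big(T^{-\frac{2\beta}{2\beta+K}}\log^3T+N^{-1}\log^2T\Big).$$
These are the three terms that Shen and Xiu (2024) obtain with at least $K$ neurons.

The reason is that estimation needs only $O(\log T)$ digits of each factor. One neuron can hold them, and $O(\log T)$ narrow layers can unpack them. This device is the bit extraction of Bartlett et al. (1998), applied to the Kolmogorov–Arnold representation by Schmidt-Hieber (2021). The resulting decoder is very rough, but its roughness costs few parameters.

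Theorem 3 concerns the in-sample error of global minimizers at logarithmic depth. It makes no claim about shallow decoders or about the solutions found by gradient descent. It does show that, in this class, bottleneck width alone does not reveal the number of factors.

## 4 Conclusion

Factors can be exchanged for smoothness, and Theorem 1 gives the exact terms. When $\beta>1$, every exchange lowers the ratio of smoothness to dimension, so a rich nonlinear factor model has a well-defined number of factors. Least squares recovers that number when decoders obey a valid smoothness bound of order at least one. It overestimates the number by a known amount when the bound is too strong, and it returns one factor when decoders are deep and unconstrained. Two questions remain open: the terms of exchange when the recoding must be continuous, and their counterpart for a fixed finite cross-section.

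## Appendix A Mathematical Proofs

For $r>1$, we use the standard facts that $\mathcal C^r$ is closed under products and composition, and that the implicit and inverse function theorems hold in this class. Locally defined $\mathcal C^r$ functions are made global by a smooth cutoff. We also use two published results.

**Whitney's extension theorem** (Stein, 1970, Chapter VI, Theorem 4). Let $E\subset\mathbb R^n$. For $z\in E$, let $P_z$ be a polynomial of degree at most $\lfloor\gamma\rfloor$. Suppose that for all $z,z'\in E$ and $|\alpha|\le\lfloor\gamma\rfloor$,
$$|D^\alpha P_z(z)|\le\Lambda,\qquad|D^\alpha(P_z-P_{z'})(z)|\le\Lambda\|z-z'\|^{\gamma-|\alpha|}.\tag{1}$$
Then some $g$ with $\|g\|_\gamma\le C(n,\gamma)\Lambda$ satisfies $g(z)=P_z(z)$ on $E$. The theorem is usually stated for closed sets, and data satisfying (1) extend to the closure by continuity.

**Space-filling surfaces** (Badger and Palmer, 2026, Corollary 1.2). For $1\le n\le K$, there is an $(n/K)$-Hölder map from $[0,1]^n$ onto $[0,1]^K$.

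### A.1 Technical Lemmas

The first lemma builds the Cantor code.

**Lemma 1.** *If $s>0$ and $m>Ks$ is an integer, there is $\zeta:[0,1]^K\to[0,1]^m$ with $\|x-x'\|\le C\|\zeta(x)-\zeta(x')\|^s$ for all $x,x'$.*

*Proof.* Choose an integer $b\ge2$ so large that $b^m\ge p^s$, where $p=2b^K$. Fix a base-$b^m$ expansion of each coordinate of $x$. The vector of $l$th digits takes $b^{mK}$ values, so a fixed bijection turns it into $e_l(x)\in\{0,\dots,b^K-1\}^m$. Put $\zeta(x)=\sum_{l\ge1}2e_l(x)p^{-l}$.

Suppose the digits of $x$ and $x'$ first differ at level $l$. Then $\|x-x'\|_\infty\le b^{-m(l-1)}\le b^mp^{-sl}$. In some coordinate, the $l$th terms of $\zeta(x)$ and $\zeta(x')$ differ by at least $2p^{-l}$, while the later terms contribute at most $p^{-l}(p-2)/(p-1)$. Hence $\|\zeta(x)-\zeta(x')\|\ge p^{-l}$. ∎

The second lemma is a converse, in a form that allows slicing.

**Lemma 2.** *Let $Y\subset\mathbb R^m$ be bounded, and let $f:Y\to\mathbb R^\nu$, $\nu\ge1$, satisfy $\|f(y)-f(y')\|\le C\|y-y'\|^s$ with $s>1$. If $t\ge0$ and $m\le s\nu+t$, then $\mu_t(f^{-1}(u))=0$ for almost every $u\in\mathbb R^\nu$.*

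*In particular, suppose $A\subset\mathbb R^K$ has positive measure and a bounded map $y:A\to\mathbb R^m$ satisfies $\|x-x'\|\le C\|y(x)-y(x')\|^s$ with $s>1$. Then $m>Ks$.*

*Proof.* The case $m=0$ is trivial. Otherwise extend $f$ by continuity, so that $Y$ is compact. Consider the $O(\delta^{-m})$ closed grid cubes of side $\delta\le1$ that meet $Y$, and set
$$h_\delta(u)=\sum_Q\delta^t\,\mathbf 1\{u\in f(Y\cap Q)\}.$$
Fix an integer $q$. Call a cube *full* if each of its $q^m$ closed subcubes of side $\delta/q$ meets $Y$.

In a full cube, any two points of $Y$ are joined by a chain in $Y$ with $O(q)$ steps of length $O(\delta/q)$. Thus $f(Y\cap Q)$ has diameter at most $Cq^{1-s}\delta^s$.

For any other cube, the diameter is at most $C\delta^s$. Such a cube contains a subcube that lies within distance $\sqrt m\,\delta$ of $Y$ and misses $Y$. By compactness, the measure of $\{y:0<\operatorname{dist}(y,Y)\le\sqrt m\,\delta\}$ tends to zero. For fixed $q$, there are therefore $o(\delta^{-m})$ cubes that are not full.

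Since $\delta^{t+s\nu-m}\le1$, we obtain $\limsup_{\delta\to0}\int h_\delta\le Cq^{(1-s)\nu}$, with $C$ independent of $q$. Hence $\int h_\delta\to0$. By Fatou's lemma along a sequence $\delta\to0$, $\liminf h_\delta(u)=0$ for almost every $u$. The cubes counted in $h_\delta(u)$ cover $f^{-1}(u)$, which proves the first claim.

For the second, apply the first with $t=0$ and $\nu=K$ to the map $y(x)\mapsto x$, whose fiber over each point of $A$ is nonempty. ∎

The third lemma is a measure-theoretic form of Morse's decomposition. It removes, in turn, the coordinates that are $\mathcal C^\gamma$ functions of the others, then those that are $\mathcal C^{\gamma-1}$ functions of the rest, and so on.

**Lemma 3.** *Let $\gamma>1$ and $k=\lfloor\gamma\rfloor$. Let $A$ be a Borel set of positive measure in a Euclidean space, and let $\psi_0:A\to\mathbb R^{n_0}$ be bounded and Borel. There is a nonempty compact $A'\subset A$ on which $\psi_0$ is continuous and whose nonempty relatively open subsets all have positive measure, with the following property. For $i=1,\dots,k$, there are a subvector $\psi_i:A'\to\mathbb R^{n_i}$ of $\psi_{i-1}$ and a map $\Phi_i:\mathbb R^{n_i}\to\mathbb R^{n_{i-1}}$ of class $\mathcal C^{\gamma-i+1}$ such that:*

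*(a) $\psi_{i-1}=\Phi_i\circ\psi_i$ on $A'$;*

*(b) if $f\in\mathcal C^{\gamma-i+1}(\mathbb R^{n_i})$ and $f\circ\psi_i$ vanishes on a relatively open set $O\subset A'$, then so does $(\nabla f)\circ\psi_i$.*

*Proof.* Suppose $\psi_{i-1}$ has been constructed on a Borel set $A_{i-1}$ of positive measure, with $A_0=A$. Let $r=\gamma-i+1>1$. Consider all triples consisting of a Borel set $A_i\subset A_{i-1}$ of positive measure, a subvector $\psi_i$ of $\psi_{i-1}$, and a $\mathcal C^r$ map $\Phi_i$ with $\psi_{i-1}=\Phi_i\circ\psi_i$ on $A_i$. The full vector, with a cutoff of the identity map, gives one such triple. Choose a triple with the smallest $n_i\ge0$.

We claim that for every $f\in\mathcal C^r(\mathbb R^{n_i})$,
$$\nabla f(\psi_i(x))=0\quad\text{for almost every }x\in A_i\text{ with }f(\psi_i(x))=0.\tag{2}$$
Otherwise, for some $l$, $\psi_i$ maps a set of positive measure into $\{f=0,\ \partial_lf\ne0\}$. By the implicit function theorem, that set is covered by countably many graphs expressing the $l$th coordinate as a $\mathcal C^r$ function of the others. One graph contains $\psi_i(x)$ for a set of $x$ of positive measure. Substituting it into $\Phi_i$ removes a coordinate, contrary to minimality.

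After $k$ steps, use Lusin's theorem to find a compact subset of $A_k$ of positive measure on which $\psi_0$ is continuous. Let $A'$ be the support of Lebesgue measure restricted to this subset. In (b), the set of $x\in O$ with $\nabla f(\psi_i(x))\ne0$ is relatively open and, by (2), null. It is therefore empty. ∎

Given these maps and $g\in\mathcal C^\gamma(\mathbb R^{n_0})$, define arrays of functions by
$$g^{[0]}=g,\qquad g^{[i]}=\nabla\big(g^{[i-1]}\circ\Phi_i\big),\qquad\mathsf D_ig=g^{[i]}\circ\psi_i .$$
They are linear in $g$, and $\|g^{[i]}\|_{\gamma-i}\le C\|g\|_\gamma$ for $i\le k$.

**Lemma 4.** *In the setting of Lemma 3, let $0\le l\le k$.*

*(i) If $\mathsf D_lg=0$ on a relatively open $O\subset A'$, then $\mathsf D_ig=0$ on $O$ for $l\le i\le k$.*

*(ii) If $x'\in A'$ and $\mathsf D_ig(x')=0$ for $l<i\le k$, then for every $x\in A'$,*
$$\|\mathsf D_lg(x)-\mathsf D_lg(x')\|\le C\|g\|_\gamma\,\|\psi_0(x)-\psi_0(x')\|^{\gamma-l},$$
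*where $C$ does not depend on $g,x,x'$.*

*(iii) If $(\nabla g)\circ\psi_0=0$ on $A$, then $|g(\psi_0(x))-g(\psi_0(x'))|\le C\|g\|_\gamma\|\psi_0(x)-\psi_0(x')\|^\gamma$ for all $x,x'\in A'$.*

*Proof.* (i) We have $(g^{[i-1]}\circ\Phi_i)\circ\psi_i=\mathsf D_{i-1}g$. Apply Lemma 3(b) to the entries of $g^{[i-1]}\circ\Phi_i$, successively for $i=l+1,\dots,k$.

(ii) Let $\delta=\|\psi_0(x)-\psi_0(x')\|$. Let $\Gamma_k:[0,1]\to\mathbb R^{n_k}$ be the segment from $\psi_k(x')$ to $\psi_k(x)$, and put $\Gamma_{i-1}=\Phi_i\circ\Gamma_i$. Each $\Gamma_i$ is a continuously differentiable path from $\psi_i(x')$ to $\psi_i(x)$ with speed at most $C\delta$. Set
$$\omega_i=\sup_\tau\|g^{[i]}(\Gamma_i(\tau))-g^{[i]}(\Gamma_i(0))\|.$$
Since $\gamma-k\in(0,1]$, we have $\omega_k\le C\|g\|_\gamma\delta^{\gamma-k}$. For $i>l$, $g^{[i]}(\Gamma_i(0))=0$ and
$$\frac{d}{d\tau}\,g^{[i-1]}(\Gamma_{i-1}(\tau))=g^{[i]}(\Gamma_i(\tau))\,\Gamma_i'(\tau).$$
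Thus $\omega_{i-1}\le C\delta\omega_i$. Iterating gives $\omega_l\le C\|g\|_\gamma\delta^{\gamma-l}$.

(iii) The chain rule gives $\mathsf D_1g=0$ on $A'$. Apply (i) with $l=1$ and then (ii) with $l=0$. ∎

The last lemma is a standard least-squares bound.

**Lemma 5.** *Suppose Assumption 1 holds. Let $\mathcal M$ be a nonrandom set of matrices covered by $e^H$ balls of radius $\epsilon\le1$ in the entrywise maximum norm. There is $\xi=O_P\big(\epsilon+(H+1)/(NT)\big)$ such that*
$$\tfrac12\ell(M)-\xi\le V(M)-V_0\le\tfrac32\ell(M)+\xi\qquad\text{for all }M\in\mathcal M.$$

*Proof.* For a center $M'$, put $D'=M'-X^\star$. With $\lambda=1/(8\sigma_u^2)$, Assumption 1 gives
$$\mathbb E\exp\big\{\lambda\big(\pm2\langle U,D'\rangle-\|D'\|^2/4\big)\big\}\le1 .$$
By a union bound, $2|\langle U,D'\rangle|\le\|D'\|^2/4+O_P(H+1)$ simultaneously for all centers.

For $M$ in the ball around $M'$, put $D=M-X^\star$. Then $\|D'\|^2\le2\|D\|^2+2NT\epsilon^2$, and $|\langle U,D-D'\rangle|\le\epsilon\sum_{i,t}|U_{it}|=O_P(NT\epsilon)$. Hence $2|\langle U,D\rangle|\le\|D\|^2/2+NT\xi$ for some $\xi$ of the stated order. The claim follows from $NT(V(M)-V_0)=\|D\|^2-2\langle U,D\rangle$. ∎

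### A.2 Proof of Theorem 1: Sufficiency

Adding unused coordinates preserves admissibility and the constant $C_0$.

*Part (a).* For $n\ge K$, use the identity map. If $n<K$ satisfies the stated inequality, then $\gamma\le(\beta\wedge1)n/K$. Let $\pi$ be an $(n/K)$-Hölder map from $[0,1]^n$ onto $[0,1]^K$, extended to $\mathbb R^n$ by first projecting onto the cube. Take $\psi$ to be a right inverse of $\pi$ with values in $[0,1]^n$, and $g=\varphi\circ\pi$.

*Part (b), first recoding.* Let $s=\gamma/(\beta\wedge1)$ and $n>Ks$. Take $\psi=\zeta$ from Lemma 1, which is injective, and assign to $z=\psi(x)$ the constant polynomial $P_z=\varphi(x)$. Then
$$|\varphi(x)-\varphi(x')|\le C\|\varphi\|_\beta\|x-x'\|^{\beta\wedge1}\le C\|\varphi\|_\beta\|z-z'\|^\gamma .$$
So (1) holds, and Whitney's theorem supplies $g$. This settles $\beta\le2$.

*Part (b), second recoding.* Let $1\le q<\beta$ be an integer. Put $\theta=(\beta-q)\wedge1$ and $s=(\gamma-q)/\theta$, and suppose $n>K(1+s)$. Take $\psi(x)=(x,\zeta(x))$, with $\zeta$ from Lemma 1 for $m=n-K$. Assign to $z=\psi(x)$ the Taylor polynomial $P_z$ of $\varphi$ at $x$ of degree $q$, viewed as a polynomial in the first $K$ variables.

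If $|\alpha|>q$, or if $\alpha$ involves one of the last $n-K$ variables, then $D^\alpha P_z\equiv0$. For the remaining $\alpha$, Taylor's theorem gives
$$|D^\alpha(P_z-P_{z'})(z)|\le C\|\varphi\|_\beta\,\|x-x'\|^{q-|\alpha|}\,\|x-x'\|^\theta .$$
Bound the first power using $\|x-x'\|\le\|z-z'\|$, and the second using $\|x-x'\|\le C\|z-z'\|^s$. The resulting exponent is $q-|\alpha|+s\theta=\gamma-|\alpha|$, so (1) holds. For $\beta>2$, the choices $q=j-1$ and $q=j$ give $s=\gamma-j+1$ and $s=(\gamma-j)/(\beta-j)$. ∎

### A.3 Proof of Theorem 1: Necessity

Let $(n,\gamma)$ be admissible.

**Step 0: Preliminaries.** Fix one $g_\varphi$ for each $\varphi$ as in Definition 1. The set of $(x,z)\in[0,1]^K\times[0,1]^n$ with $g_\varphi(z)=\varphi(x)$ for all $\varphi$ is compact and has a nonempty section over each $x$. Taking the lexicographically smallest point of each section, we may assume that $\psi$ is Borel.

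Applying Definition 1 to cutoffs of the coordinate functions gives a $\mathcal C^\gamma$ map $\pi:\mathbb R^n\to\mathbb R^K$ with $\pi(\psi(x))=x$.

Fix a smooth $\chi$ on $\mathbb R^K$ that equals one near the origin and vanishes outside the ball of radius $1/2$. For distinct $x,x'\in[0,1]^K$, put $h=\|x-x'\|$ and
$$\varphi_{x,x'}(y)=h^{\beta-j}\,\frac{(y_1-x_1)^j}{j!}\,\chi\Big(\frac{y-x}h\Big).\tag{3}$$
This is $h^\beta$ times a fixed smooth bump evaluated at $(y-x)/h$, so $\|\varphi_{x,x'}\|_\beta\le C$. It vanishes near $x'$. Let $g_{x,x'}$ be its representative, so that $\|g_{x,x'}\|_\gamma\le C$ uniformly in $x,x'$.

**Step 1: The cases $\gamma\le\beta$ and $\beta\le1$.** Functions in $\mathcal C^\gamma$ are $(\gamma\wedge1)$-Hölder. Apply this to $\pi$ if $\beta>1$. If $\beta\le1$, apply it to $g_{x,x'}$, noting that $j=0$ and $\varphi_{x,x'}(x)=h^\beta$. In both cases,
$$\|x-x'\|^{\beta\wedge1}\le C\|\psi(x)-\psi(x')\|^{\gamma\wedge1}.\tag{4}$$
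Cover $[0,1]^n$ by $O(\delta^{-n})$ cubes of side $\delta$. Their preimages cover $[0,1]^K$, so (4) gives $1\le C\delta^{K(\gamma\wedge1)/(\beta\wedge1)-n}$. Letting $\delta\to0$ proves necessity in (a).

If $\beta<\gamma\le1$, then (4) and Lemma 2 give $n>K\gamma/\beta$.

If $\beta\le1<\gamma$, apply Lemma 3 to $\psi_0=\psi$. For distinct $x,x'\in A'$, $\mathsf D_0g_{x,x'}$ vanishes near $x'$. Lemma 4(i) and (ii) with $l=0$ give $h^\beta\le C\|\psi(x)-\psi(x')\|^\gamma$. Lemma 2 again gives $n>K\gamma/\beta$.

From now on $\gamma>\beta>1$, so $1\le j\le\lfloor\gamma\rfloor$. Put
$$s=\min\Big\{\gamma-j+1,\ \frac{\gamma-j}{\beta-j}\Big\}>1 .$$
If $j=1$ then $1+s\ge\gamma$, and if $j\ge2$ then $1+s\le\gamma$. Hence
$$c(\beta,\gamma)=\min(\gamma,\,1+s).\tag{5}$$

**Step 2: The old factors are flat functions of the new ones.** We show that on some Borel set $A$ of positive measure,
$$\|x-x'\|\le C\|\psi(x)-\psi(x')\|^s .\tag{6}$$
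Since $\psi$ is bounded, it is enough to prove this with either of the two exponents that define $s$.

Apply Lemma 3 to $\psi_0=\psi$. Put $\pi_0=\pi$ and $\pi_i=\pi_{i-1}\circ\Phi_i$. For $i\ge1$, $\pi_i$ is of class $\mathcal C^{\gamma-i+1}$, and $\pi_i(\psi_i(x))=x$ on $A'$.

*Case A: $(\nabla\pi_j)\circ\psi_j$ vanishes on $A'$.* Apply Lemma 3 afresh to the map $\psi_j$ on $A'$, with smoothness $\gamma-j+1>1$ in place of $\gamma$. Then apply Lemma 4(iii) to the components of $\pi_j$. On a set of positive measure,
$$\|x-x'\|\le C\|\psi_j(x)-\psi_j(x')\|^{\gamma-j+1}.$$
Since $\psi_j$ is a subvector of $\psi$, (6) follows.

*Case B: $\nabla\pi_j(\psi_j(x^0))\ne0$ for some $x^0\in A'$.* Relabel the coordinates of $x$ so that the first component of $\pi_j$ has nonzero gradient there, and use this labeling in (3). Let $p_i$ be the first component of $\pi_i$. Since $p_j=p_i\circ\Phi_{i+1}\circ\dots\circ\Phi_j$, we have $\nabla p_i(\psi_i(x^0))\ne0$ for all $i\le j$. The continuous array
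$$\Theta(x)=\nabla p_1(\psi_1(x))\otimes\dots\otimes\nabla p_j(\psi_j(x))$$
therefore has norm at least some $\epsilon>0$ on a relatively open neighborhood $A$ of $x^0$ in $A'$. This set has positive measure.

For a polynomial $P$ of one variable, the chain and product rules give, by induction on $i$,
$$(P\circ p_0)^{[i]}=\sum_{l=1}^i(P^{(l)}\circ p_i)\,R_{il}.\tag{7}$$
Here the arrays $R_{il}\in\mathcal C^{\gamma-i}(\mathbb R^{n_i})$ do not depend on $P$. They satisfy $R_{11}=\nabla p_1$ and $R_{ii}=(R_{i-1,i-1}\circ\Phi_i)\otimes\nabla p_i$. In particular, $R_{jj}\circ\psi_j=\Theta$.

Fix distinct $x,x'\in A$. Let $g=g_{x,x'}$ and $P(\tau)=h^{\beta-j}(\tau-x_1)^j/j!$. For $y\in A'$ near $x$,
$$g(\psi(y))=P(y_1)=(P\circ p_0)(\psi(y)).$$
Lemma 4(i), applied to $g-P\circ p_0$, shows that $g$ and $P\circ p_0$ have the same $\mathsf D_j$ at $x$. As $P^{(l)}(x_1)=0$ for $l<j$, (7) yields
$$\mathsf D_jg(x)=h^{\beta-j}\,\Theta(x).$$
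Near $x'$, $g\circ\psi$ vanishes, so $\mathsf D_ig(x')=0$ for all $i$ by Lemma 4(i). Lemma 4(ii) with $l=j$ now gives
$$\epsilon\,h^{\beta-j}\le C\|\psi(x)-\psi(x')\|^{\gamma-j}.$$
This proves (6).

**Step 3: Counting dimensions.** We repeatedly shrink $A$, keeping it Borel and of positive measure. First arrange that $\nabla\pi(\psi(x))$ has constant rank $\nu\in\{0,\dots,K\}$ on $A$. We claim that
$$n>(1+s)\nu+\gamma(K-\nu).\tag{8}$$
By (5), this gives $n>Kc(\beta,\gamma)$ and completes the proof.

If $\nu=0$, Lemmas 3 and 4(iii) give $\|x-x'\|\le C\|\psi(x)-\psi(x')\|^\gamma$ on a set of positive measure. Lemma 2 gives $n>K\gamma$, which is (8).

Let $\nu\ge1$. After shrinking $A$ and relabeling coordinates, the leading $\nu\times\nu$ minor of $\nabla\pi$ is nonzero on $\psi(A)$. Write $x=(u,v)\in\mathbb R^\nu\times\mathbb R^{K-\nu}$, and let $y(x)$ be the last $n-\nu$ coordinates of $\psi(x)$. Let $\Psi(z)$ consist of the first $\nu$ components of $\pi(z)$ followed by the last $n-\nu$ coordinates of $z$. Then $\Psi(\psi(x))=(u,y(x))$.

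By the inverse function theorem and a countable covering, we may assume that $\psi(A)$ lies in an open set on which $\Psi$ is a bi-Lipschitz diffeomorphism, whose inverse is the restriction of a $\mathcal C^\gamma$ map $\Xi$ on $\mathbb R^n$. Then (6) gives
$$\|x-x'\|\le C\|u-u'\|^s+C\|y(x)-y(x')\|^s .$$
Because $s>1$, the first term is at most $\|x-x'\|/2$ once $A$ has small diameter. Hence
$$\|x-x'\|\le C\|y(x)-y(x')\|^s\quad\text{on }A.\tag{9}$$
If $\nu=K$, Lemma 2 gives $n-K>Ks$, which is (8).

It remains to treat $1\le\nu<K$. Let $G\in\mathcal C^\gamma$ be the last $K-\nu$ components of $\pi\circ\Xi$. Near $\Psi(\psi(A))$ we have $\pi(\Xi(u,y))=(u,G(u,y))$, whose Jacobian has rank $\nu+\operatorname{rank}\nabla_yG$. Therefore
$$G(u,y(x))=v,\qquad\nabla_yG(u,y(x))=0\qquad\text{for all }x=(u,v)\in A.$$
By Fubini's theorem, the section $A_u=\{v:(u,v)\in A\}$ has positive measure for a set of $u$ of positive measure. Fix such a $u$. Apply Lemma 3 to the map $v\mapsto y(u,v)$ on $A_u$, and Lemma 4(iii) to the components of $G(u,\cdot)$. On a subset of $A_u$ of positive measure,
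$$\|v-v'\|\le C_u\|y(u,v)-y(u,v')\|^\gamma .$$
Any cover of $\{y(u,v):v\in A_u\}$ by sets of diameters $\delta_l$ thus gives a cover of that subset by sets of diameters at most $C_u\delta_l^\gamma$. It follows that
$$\mu_{\gamma(K-\nu)}\big(\{y(u,v):v\in A_u\}\big)>0.\tag{10}$$

By (9), the map $f:y(x)\mapsto u$ is well defined on $y(A)\subset\mathbb R^{n-\nu}$ and satisfies $\|f(y)-f(y')\|\le C\|y-y'\|^s$. The sets in (10) are its fibers. Lemma 2 with $t=\gamma(K-\nu)$ therefore forces $n-\nu>s\nu+\gamma(K-\nu)$. This is (8). ∎

### A.4 Proof of Corollary 1

Suppose $\gamma>\beta$. We have $c(\beta,\gamma)\ge\gamma/\beta$. This is clear for $\beta\le2$. For $\beta>2$, it follows from $\gamma-j+2\ge\gamma-\beta+2\ge\gamma/\beta$ and $(\gamma-j)/(\beta-j)\ge\gamma/\beta$. Theorem 1(b) then gives $\gamma/n<\beta/K$.

If $\gamma\le\beta\le1$, the condition in Theorem 1(a) is exactly $\gamma/n\le\beta/K$. Equality means $\gamma=n\beta/K$ with $n\le K$.

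If $\gamma\le\beta$ and $\beta>1$, Theorem 1(a) gives $\gamma/n\le\max(\gamma,1)/K\le\beta/K$. Equality forces $\gamma=\beta$ and $n=K$. ∎

### A.5 Proof of Theorem 2

(i) Take $z_t=\psi(F_t^\star)$ and $R_0=C_0B$, where $\psi$ and $C_0$ belong to the pair $(K^\dagger(\gamma),\gamma)$. Add unused coordinates for larger $n$.

(ii) Fix a realization for which the convergences in Assumption 2 hold. Suppose that, along a sequence with $N,T\to\infty$, there are $M=(g_i(z_t))\in\mathcal M_n$ with $\ell(M)\to0$.

The empirical distributions of the pairs $(\varphi_i^\star,g_i)$ and $(F_t^\star,z_t)$ live on the compact spaces $\mathcal H_K^\beta(B)\times\mathcal H_n^\gamma(R)$ and $[0,1]^K\times[0,1]^n$. Along a subsequence, they converge weakly to laws $P$ and $Q$. The loss $\ell(M)$ is the integral of the continuous function $(g(z)-\varphi(x))^2$ against the product of the two empirical distributions. That function therefore has zero integral under $P\otimes Q$, and so
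$$g(z)=\varphi(x)\qquad\text{for all }(\varphi,g)\in\operatorname{supp}P,\ (x,z)\in\operatorname{supp}Q.$$
By compactness, each support projects onto the support of its first marginal. We can thus choose $\psi(x)$ with $(x,\psi(x))\in\operatorname{supp}Q$ for every $x\in[0,1]^K$. Every $\varphi\in\mathcal H_K^\beta(B_0)$ then equals $g\circ\psi$ for some $g\in\mathcal H_n^\gamma(R)$. By scaling, $(n,\gamma)$ is admissible with $C_0=R/B_0$, a contradiction.

(iii) The ball $\mathcal H_n^\gamma(R)$ has uniform $\epsilon$-entropy $O(\epsilon^{-n/\gamma})$ (Kolmogorov and Tikhomirov, 1959), and its members are uniformly $(\gamma\wedge1)$-Hölder. Discretizing the functions and the codes shows that Lemma 5 applies to $\mathcal M_n$ with
$$H\lesssim N\epsilon^{-n/\gamma}+T\log(2/\epsilon).$$
Taking $\epsilon=\max\{T^{-\gamma/(\gamma+\bar n)},N^{-1}\}$ gives $\xi=o_P(p_{NT})$ for every $n\le\bar n$.

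For $n\ge K^\dagger(\gamma)$, part (i) and Lemma 5 give $V_{\rm H}(n)-V_0=o_P(p_{NT})$. For smaller $n$, they are replaced by the bound $V_{\rm H}(n)-V_0\ge\frac12\min_{\mathcal M_n}\ell-\xi$, and part (ii) shows that $(V_{\rm H}(n)-V_0)/p_{NT}\to\infty$ in probability. The criterion is therefore minimized at $K^\dagger(\gamma)$ with probability tending to one. ∎

### A.6 Proof of Theorem 3

**Step 1: Extracting digits.** For $0<\eta\le1/2$, let
$$b_\eta(r)=\eta^{-1}\big\{\sigma(r-\tfrac12+\eta)-\sigma(r-\tfrac12)\big\}.$$
It equals $\mathbf 1\{r\ge1/2\}$ unless $r\in(1/2-\eta,1/2)$. Hence $L$ iterations of $r\mapsto2r-b_\eta(r)$ produce the first $L$ binary digits of $r\in[0,1)$, provided that
$$r\notin(l2^{-L}-\eta,\ l2^{-L})\quad\text{for every integer }l.\tag{11}$$
If $\eta^{-1}$ is at most a fixed power of $T$, multiplication by it can be spread over $O(1)$ layers with weights at most $T$. Each iteration then uses $O(1)$ layers of bounded width. Weighted sums of the digits, with nonnegative weights, can be carried along in one neuron each.

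**Step 2: Packing the code.** Take $\rho$ and $f_1,\dots,f_N$ that attain the infima defining $e_{\rm enc}$ and $e_{\rm dec}$ to within $T^{-2}$. Let $y_t$ be $\rho(X_t)$ clipped to $[0,1]^K$. Clipping uses one layer and does not increase the distance to $F_t^\star$.

Put $L=\lceil\log_2T\rceil$ and $\eta=2^{-L}/(2KT)$. Choose $\tau\in[0,2^{-L})$ so that all $KT$ numbers $r_{tk}=y_{tk}/2+\tau$ satisfy (11). This is possible because each number excludes a set of $\tau$ of measure $\eta$.

The new encoder extracts $L$ digits of each $r_{tk}$. It outputs the number $z_t\in[0,1)$ whose binary expansion is the concatenation of these $KL$ digits. A final clipping to $[0,1]$ keeps the output bounded on all inputs. Any other bottleneck neurons are set to zero.

Since $z_t$ is a multiple of $2^{-KL}$, it satisfies (11) with $KL$ in place of $L$ and $2^{-KL}$ in place of $\eta$. The $i$th decoder recovers all the digits and forms the $L$-digit truncations $\bar r_{tk}$. It then applies $f_i$ to the vector $\bar y_t$ with entries $\min(2\bar r_{tk},1)$. We have $\|\bar y_t-y_t\|_\infty\le2/T$.

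These additions use $O(\log T)$ layers and bounded width, and add $O(\log T)$ nonzero parameters to each decoder. The constants depend only on $K$. For a suitable $C_1$ and large $T$, the fit $M^\circ=(f_i(\bar y_t))$ is thus available to the AE. Because $\beta\ge1$, the loadings are uniformly Lipschitz, so
$$\ell(M^\circ)\le C(e_{\rm dec}+e_{\rm enc}+T^{-2}).\tag{12}$$

**Step 3: Estimation error.** Every AE fit belongs to the nonrandom set
$$\mathcal M=\big\{(f_i(z_t)):\ f_i\in\mathcal F_n^1(d_2,w_2,S),\ z_t\in[-B,B]^n\big\}.$$
A decoder has $\exp\{O(\log^2T+S\log T)\}$ possible architectures and patterns of nonzero parameters. Its depth is $O(\log T)$, and its widths and parameters are at most polynomial in $T$. On $[-B,B]^n$, it is therefore Lipschitz in both its input and its parameters, with constant $\exp\{O(\log^2T)\}$.

Discretizing the parameters and the codes shows that Lemma 5 applies with $\epsilon=1/T$ and $H\lesssim(NS+T)\log^2T$. Thus $\xi=O_P(r_{NT})$, and
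$$\tfrac12\ell\big(\widehat X^{(n)}\big)-\xi\le V_{\rm AE}(n)-V_0\le V(M^\circ)-V_0\le\tfrac32\ell(M^\circ)+\xi .$$
With (12), this proves the bound.

Under the final hypothesis of the theorem, $V_{\rm AE}(n)-V_0=o_P(p_{NT})$ for all $n\le\bar n$. The penalty then selects $n=1$ with probability tending to one. ∎
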